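# Near-Optimal Experimental Design Beyond Matrices: A Volume Potential Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li, Singh and Wang showed that $k=O(p/\varepsilon^2)$ experiments suffice to approximate an optimal design within $1+\varepsilon$ in polynomial time, when every experiment contributes a rank-one $p\times p$ information matrix.

We remove the matrix structure from this theorem. The contributions may lie in any convex cone with a computable $\nu$-self-concordant barrier. A budget $k\ge 5\nu/\varepsilon^2$ then suffices for a deterministic $(1+2\varepsilon)$-approximation, with or without repetitions. For matrices of any rank $\nu\le p$, and for structured models or criteria $\nu$ can be independent of $p$. The budget is optimal for rounding, up to a constant factor.

The same argument proves that near-optimal designs of size $5p/\varepsilon^2$ exist when the contributions are arbitrary seminorms on $\mathbb R^p$.

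# 1 Introduction

Let $K$ be a convex cone in a real vector space, let $a_1,\dots,a_n\in K$, and let $f:K\to[0,+\infty]$. Write $A(s)=\sum_i s_ia_i$. Given positive integers $k$ and $b$, we study the problem

$$\min_{s\in\mathcal S_{k,b}}F(s):=f(A(s)),\qquad \mathcal S_{k,b}=\Big\{s\in\{0,1,\dots,b\}^n:\ \sum_i s_i\le k\Big\}.\tag{1.1}$$

Here $a_i$ is the information supplied by one run of experiment $i$. At most $k$ runs may be made, and at most $b$ of any one experiment.

Allen-Zhu, Li, Singh and Wang [1] treat the case where $K$ is the positive semidefinite (PSD) cone and $a_i=x_ix_i^\top$ with $x_i\in\mathbb R^p$. Their Theorem 1.4 gives a $(1+8\varepsilon)$-approximation when $k\ge5p/\varepsilon^2$. For methods based on the continuous relaxation, the order $p/\varepsilon^2$ cannot be lowered in the worst case [15]. We strengthen the theorem by dropping the hypothesis that information is a matrix, and by replacing $p$ with a parameter of the cone.

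## 1.1 Motivations

**Classical and multi-response design.** In linear regression $a_i=x_ix_i^\top$, and $f$ may be any of the A/D/T/E/V/G criteria or their Bayesian versions. If a run returns several responses, $a_i$ is a PSD matrix of higher rank.

**Models with many fixed effects.** Suppose a run of experiment $i$ returns $X_i\theta+\mu\in\mathbb R^d$ plus standard Gaussian noise. The slopes $\theta\in\mathbb R^\ell$ and the intercepts $\mu\in\mathbb R^d$ are unknown. Then

$$a_i=\begin{pmatrix}X_i^\top X_i&X_i^\top\\ X_i&I_d\end{pmatrix}.\tag{1.2}$$

There are $p=\ell+d$ parameters, and one would like a budget that does not grow with $d$.

**Robust criteria.** A criterion may be monotone for a simpler cone than the PSD cone. For $0<\rho<1$, consider the robust trace $\min_{\|\Delta\|_F\le\rho}\langle I+\Delta,\Sigma\rangle=\operatorname{tr}\Sigma-\rho\|\Sigma\|_F$. Maximizing it over $\Sigma=\sum_is_ix_ix_i^\top$ is an instance of (1.1) over the Lorentz cone $\{(t,u):t\ge\|u\|_2\}$, with $a_i=(\|x_i\|^2,\rho x_ix_i^\top)$.

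**Non-regular models and adversarial errors.** With uniform or exponential errors, Fisher information is unavailable. Its role is taken by the Hellinger information, which is proportional to $N_s(\theta)=\sum_is_i|\langle x_i,\theta\rangle|$ [13]. The same function arises when errors are adversarial with total absolute size at most one: $\theta$ and $\theta'$ can produce the same data exactly when $N_s(\theta-\theta')\le2$. Here $K$ is the cone of seminorms, and a typical criterion is $f(N)=\max_{\theta\ne0}\|\theta\|/N(\theta)$.

## 1.2 Notations, Assumptions and Our Main Results

We write $A\preceq A'$ if $A'-A\in K$, and $|s|=\sum_is_i$ for nonnegative vectors $s$. Inequalities between vectors are coordinatewise. Running times count real-number operations, including $\exp$, $\ln$ and floor.

We keep the three assumptions of [1], interpreted in the order of $K$.

- **(A1)** If $A,A'\in K$ and $A\preceq A'$, then $f(A)\ge f(A')$.
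- **(A2)** $f(tA)\le t^{-1}f(A)$ for $A\in K$ and $t\in(0,1)$.
- **(A3)** For any fixed relative error, $F$ can be approximately minimized in polynomial time over $\mathcal C_{k,b}=\{\pi\in[0,b]^n:|\pi|\le k\}$.

Suppose $K$ is closed and has nonempty interior in a finite-dimensional space. For $\nu\ge1$, a *$\nu$-self-concordant barrier* [14] is a convex $C^3$ function $B$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary, and whose restriction $\varphi$ to any line satisfies

$$|\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le\nu\varphi''.\tag{1.3}$$

The PSD cone has $\nu=p$, with $B=-\ln\det$. Every Lorentz cone has $\nu=2$. The hyperbolicity cone of a polynomial has $\nu$ at most its degree [7]. Parameters add under products of cones.

**Theorem 1.1 (main).** *Suppose $K$ has a $\nu$-self-concordant barrier whose values are computable in polynomial time, $\sum_ia_i\in\operatorname{int}K$, and $f$ satisfies (A1)–(A3). Let $\varepsilon\in(0,1/3]$, $k\ge5\nu/\varepsilon^2$ and $b\ge1$. One call to (A3), followed by a deterministic polynomial-time rounding, produces*

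$$\hat s\in\mathcal S_{k,b}\qquad\text{with}\qquad F(\hat s)\le(1+2\varepsilon)\min_{s\in\mathcal S_{k,b}}F(s).$$

Computing the barrier includes recognizing points outside $\operatorname{int}K$. Our second theorem concerns the cone of seminorms, which is infinite-dimensional for $p\ge2$.

**Theorem 1.2 (seminorms).** *Let $N_1,\dots,N_n$ be seminorms on $\mathbb R^p$, let $\varepsilon\in(0,1)$, and let $k\ge5p/\varepsilon^2$. For every $\pi\in\mathcal C_{k,b}$ there is $\hat s\in\mathcal S_{k,b}$ such that*

$$\sum_i\hat s_iN_i(\theta)\ge(1-\varepsilon)\sum_i\pi_iN_i(\theta)\qquad\text{for all }\theta\in\mathbb R^p.$$

*Consequently $F(\hat s)\le F(\pi)/(1-\varepsilon)$ for every criterion satisfying (A1) and (A2).*

*Remark 1.3.* Taking $B=-\ln\det$ recovers the theorem of [1] with the same budget, with $1+2\varepsilon$ in place of $1+8\varepsilon$, and for matrices of any rank. For the robust trace, $k\ge10/\varepsilon^2$ suffices in every dimension. For model (1.2), $k\ge5(\ell+1)/\varepsilon^2$ suffices for every criterion of the full information matrix that satisfies (A1)–(A3), however large $d$ is (Section 3.3).

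*Remark 1.4.* The rounding behind Theorem 1.2 evaluates volumes of $p$-dimensional convex bodies. For $N_i=|\langle x_i,\cdot\rangle|$ it takes polynomial time when $p$ is fixed. We do not claim a running time polynomial in $p$ for this theorem.

## 1.3 Overview of Techniques

The rounding in [1] depends on matrix inverses and low-rank update formulas, which a general cone does not provide. We use only two properties of the determinant: its $p$-th root is concave on the PSD cone, and it is itself *convex* along PSD directions. The exponential $e^{-B}$ of any barrier has the corresponding properties. So does the volume of a convex body associated with a combination of seminorms.

Convexity lets us fix the coordinates one at a time while keeping this potential positive. This is the method of conditional expectations, applied to determinants in D-optimal design by Singh and Xie [19]. To limit the number of selected experiments, we accept one only if it raises the potential by a prescribed factor. Concavity bounds the final potential from above, and hence bounds the number of acceptances.

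To make these two bounds match without a logarithmic loss, we first add a non-uniform margin to the fractional design. One concave program determines both the margin and the acceptance factors. This step is in the spirit of Lewis's change of density [12].

## 1.4 Related Work

| Work | Contributions | Multiplicity | Criteria | Budget | Ratio to relaxation |
|---|---|---|---|---|---|
| Allen-Zhu et al. [1] | rank one | any $b$ | (A1), (A2) | $5p/\varepsilon^2$ | $(1-3\varepsilon)^{-1}$ |
| Lau–Zhou [11] | rank one | any $b$ | A, D | $O(p/\varepsilon)$ | $1+\varepsilon$ |
| Lau–Wang–Zhou [10] | rank one | $b=k$ | (A1), (A2) | $k\ge p$ | $(1-\sqrt{(p-1)/k})^{-2}$ |
| **This paper** | cone with a barrier | any $b$ | (A1), (A2) | $5\nu/\varepsilon^2$ | $(1-\varepsilon)^{-1}$ |
| **This paper** (existence) | seminorms on $\mathbb R^p$ | any $b$ | (A1), (A2) | $5p/\varepsilon^2$ | $(1-\varepsilon)^{-1}$ |

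Nikolov, Singh and Tantipongpipat [15] showed that rounding for E-optimality needs $k=\Omega(p/\varepsilon^2)$. Smaller budgets suffice for the A- and D-criteria [11, 15, 19]. For rank-one matrices with unlimited repetitions, the bound of [10] has a better constant than ours and covers all $k\ge p$. We do not improve those special cases.

Chen and Biros [3] extended regret-based rounding to the higher-rank information matrices of multinomial logistic regression. Recent Kadison–Singer algorithms [5, 8] give two-sided matrix rounding, with errors that depend on the sizes of the individual summands.

A neighbouring problem is sparsification. There the output may carry arbitrary real weights, which need not be integers or respect the bound $b$. Linear-size sparsifiers are known for matrices [2, 4]. Saunderson [17] studied cones with a logarithmically homogeneous barrier. He obtained size $O(\nu^2/\varepsilon^2)$ in general, and $O(\nu/\varepsilon^2)$ under an extra condition that holds for hyperbolicity cones. Our rounding is linear in $\nu$ without an extra condition.

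For sums of norms, sampling gives sparsifiers with logarithmic overheads [9]. Reis and Rothvoss [16] obtained $\ell_1$ sparsifiers of size $O(p\varepsilon^{-2}\log(1/\varepsilon))$. The idea of exploiting coordinatewise convexity of volume, which we use in Section 3.2, comes from their work. Our accounts of [16] and [17] are from memory, and no proof below relies on either paper.

# 2 Rounding via Volume Potentials

Let $\nu\ge1$. We call $W:\mathbb R^n\to[0,\infty)$ a *$\nu$-potential* if:

- **(P1)** $W$ is continuous, nondecreasing in each coordinate, and positive on $(0,\infty)^n$;
- **(P2)** the set $\{W>0\}$ is convex, and $W^{1/\nu}$ is concave on it;
- **(P3)** $W$ is convex in each coordinate when the others are fixed.

It is a potential *for the pool* $a_1,\dots,a_n$ if $W(z)>0$ implies $A(z)\in K$.

**Theorem 2.1 (rounding).** *Let $W$ be a $\nu$-potential, $\varepsilon\in(0,1)$, $k\ge5\nu/\varepsilon^2$ and $\pi\in\mathcal C_{k,b}$. A deterministic algorithm, using $\operatorname{poly}(n,\log\nu)$ operations and evaluations of $W$, finds*

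$$\hat s\in\mathcal S_{k,b}\qquad\text{with}\qquad W\big(\hat s-(1-\varepsilon)\pi\big)>0.$$

If $W$ is a potential for the pool, the conclusion gives $A(\hat s)\succeq(1-\varepsilon)A(\pi)$. Assumptions (A1) and (A2) then give $F(\hat s)\le F(\pi)/(1-\varepsilon)$.

Propositions 3.1 and 3.2 supply the potentials for Theorems 1.1 and 1.2. Theorem 1.2 follows at once. For Theorem 1.1, apply (A3) with relative error $\varepsilon/3$, and note that $(1+\varepsilon/3)/(1-\varepsilon)\le1+2\varepsilon$ for $\varepsilon\le1/3$.

## 2.1 Reduction to Zero–One Rounding

Fix $\delta=10^{-4}$. Put $y=(1-\varepsilon)\pi$ and $r_i=\max\{y_i-\lfloor y_i\rfloor,\ \delta/n\}\in(0,1)$. We claim that it is enough to find $s\in\{0,1\}^n$ with

$$W(s-r)>0\qquad\text{and}\qquad|s|-2.235\sqrt{\nu|s|}\le|r|.\tag{2.1}$$

Set $\hat s=\lfloor y\rfloor+s$. Since $y_i<b$, we have $\hat s_i\le b$. Since $\hat s-y\ge s-r$, property (P1) gives $W(\hat s-y)>0$. Moreover,

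$$|\hat s|-2.235\sqrt{\nu|\hat s|}\le|y|+\delta\le(1-\varepsilon)k+\delta.$$

Suppose $|\hat s|>k$. Then $\nu|\hat s|\ge1$, and $2.235+\delta<\sqrt5$, so $|\hat s|-\sqrt{5\nu|\hat s|}\le(1-\varepsilon)k$. But $\sqrt{5\nu|\hat s|}\le\varepsilon|\hat s|$, which forces $|\hat s|\le k$, a contradiction. Hence $\hat s\in\mathcal S_{k,b}$.

## 2.2 Choosing the Margin

Define

$$\chi_i(t)=\ln\frac{r_i+2t}{r_i+t}\quad(t\ge0),\qquad\chi_i(t)=0\quad(t<0).$$

For $t>0$ we have $\chi_i'(t)=r_i/((r_i+2t)(r_i+t))$. Thus $\chi_i$ is nondecreasing and $(1/r_i)$-Lipschitz, with values in $[0,\ln2]$. Let

$$\psi(z)=4\sum_i\int_0^{z_i}\chi_i(t)\,dt,\qquad H(z)=\ln W(z)-\psi(z),\qquad\mathcal B=\prod_i[0,1-r_i].$$

The function $H$ is concave and attains a finite maximum on $\mathcal B$. Put $\Lambda=\sum_i1/r_i\le n^2/\delta$ and $\tau=\delta/(4+\Lambda)$. A *margin* is a point $z\in\mathcal B$ with

$$H(z)\ge\max_{\mathcal B}H-\tau^2.\tag{2.2}$$

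**Claim 2.2.** *A margin can be found deterministically with $\operatorname{poly}(n,\log\nu)$ operations and evaluations of $W$.*

This is routine convex optimization, and the proof is in Appendix A. Fix a margin $z$, and set $c_i=\chi_i(z_i)$ and $q_i=r_i+z_i\in(0,1]$. By definition,

$$q_ie^{c_i}=r_i+2z_i,\qquad q_i(e^{c_i}-1)=z_i.\tag{2.3}$$

The next lemma bounds the potential of every possible outcome from above. It is proved in Section 2.4.

**Lemma 2.3 (main margin lemma).**

*(a) $\langle c,z\rangle\le(\tfrac14+\delta)\nu$.*

*(b) If $-r\le u\le\mathbf 1-r$ and $W(u)>0$, then*

$$\ln W(u)-\ln W(z)\le\langle c,u-z\rangle+(\ln4-\tfrac34+\delta)\nu.$$

## 2.3 Our Sweeping Algorithm

**Algorithm 1** (input: $W$ and $r$)

1. Compute a margin $z$ and the numbers $c_i$.
2. Set $m=|r|+2|z|$. Let $J>m$ solve $(J-m)^2=1.524\,\nu J$, and set $\lambda=\ln(J/m)$.
3. Set $u=z$. For $i=1,\dots,n$:
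   - let $u^0$ and $u^1$ be $u$ with coordinate $i$ replaced by $-r_i$ and $1-r_i$, respectively;
   - set $s_i=1$ if $W(u^1)\ge e^{c_i+\lambda}W(u^0)$, and $s_i=0$ otherwise;
   - replace $u$ by $u^{s_i}$.
4. Return $s$.

The sweep in Step 3 uses $2n$ evaluations of $W$. It satisfies the following lower bound, proved in Section 2.5.

**Lemma 2.4 (main sweep lemma).** *The output satisfies $W(s-r)>0$ and*

$$\ln W(s-r)-\ln W(z)\ge\langle c,s\rangle+\lambda|s|-\sum_iq_i(e^{c_i+\lambda}-1).$$

*Proof of Theorem 2.1.* It remains to verify the second condition in (2.1). Apply Lemma 2.3(b) with $u=s-r$, so that $u-z=s-q$. Comparing with Lemma 2.4, the terms $\langle c,s\rangle$ cancel. Since $\sum_iq_ie^{c_i}=m$, we obtain

$$\lambda|s|\le(e^\lambda-1)m+\sum_iq_i(e^{c_i}-1-c_i)+(\ln4-\tfrac34+\delta)\nu.$$

For $t\ge0$, comparing Taylor coefficients shows that $e^t-1-t\le t(e^t-1)/2$. By (2.3), the middle sum is therefore at most $\langle c,z\rangle/2$. Lemma 2.3(a) now gives

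$$\lambda|s|\le J-m+\big(\ln4-\tfrac58+\tfrac32\delta\big)\nu\le J-m+0.762\,\nu.$$

On the other hand,

$$\lambda J=-J\ln\Big(1-\frac{J-m}{J}\Big)\ge J-m+\frac{(J-m)^2}{2J}=J-m+0.762\,\nu.$$

As $\lambda>0$, this shows $|s|\le J$.

Next we bound $J$. The inequality $\ln x\ge1-1/x$ gives $c_i\ge z_i/(r_i+2z_i)$. By Cauchy–Schwarz,

$$|z|^2\le m\sum_i\frac{z_i^2}{r_i+2z_i}\le m\langle c,z\rangle\le(\tfrac14+\delta)\nu J.$$

Hence

$$J-|r|=(J-m)+2|z|\le\big(\sqrt{1.524}+\sqrt{1+4\delta}\big)\sqrt{\nu J}\le2.235\sqrt{\nu J}.$$

The convex function $x\mapsto x-2.235\sqrt{\nu x}$ is thus at most $|r|$ at both $x=0$ and $x=J$. It is therefore at most $|r|$ at $x=|s|$. ∎

## 2.4 Main Margin Lemma: Proof of Lemma 2.3

Let $u$ be as in part (b), or let $u=0$. Put $R=(W(u)/W(z))^{1/\nu}$ and $w=z+\tau(u-z)$. By (P2),

$$\ln W(w)-\ln W(z)\ge\nu\ln(1-\tau+\tau R).$$

For $u=0$ this follows by continuity, because $0$ is a limit of points where $W>0$.

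Let $w^+$ be the coordinatewise positive part of $w$. Then $w^+\in\mathcal B$, $W(w^+)\ge W(w)$ and $\psi(w^+)=\psi(w)$. So (2.2) gives $H(w)\le H(z)+\tau^2$.

Since $|u_i-z_i|\le1$ and $\chi_i$ is $(1/r_i)$-Lipschitz,

$$\psi(w)-\psi(z)\le4\tau\langle c,u-z\rangle+2\tau^2\Lambda.$$

Combining these three inequalities and dividing by $4\tau$ yields

$$\frac{\nu}{4\tau}\ln(1-\tau+\tau R)\le\langle c,u-z\rangle+\tau\Big(\frac14+\frac\Lambda2\Big).\tag{2.4}$$

**Proof of (a).** Take $u=0$. Using $R\ge0$ and $\ln(1-\tau)\ge-\tau-\tau^2$, we get

$$\langle c,z\rangle\le\frac\nu4+\frac{\nu\tau}4+\tau\Big(\frac14+\frac\Lambda2\Big)\le\Big(\frac14+\delta\Big)\nu.$$

The last step uses $\nu\ge1$ and $\tau(4+\Lambda)=\delta$.

**Proof of (b).** Write $1-\tau+\tau R=(1-4\tau)\cdot\frac{1-\tau}{1-4\tau}+4\tau\cdot\frac R4$. Concavity of the logarithm and $\ln x\ge1-1/x$ give

$$\ln(1-\tau+\tau R)\ge(1-4\tau)\ln\frac{1-\tau}{1-4\tau}+4\tau\ln\frac R4\ge3\tau(1-4\tau)+4\tau\ln\frac R4.$$

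Substituting into (2.4),

$$\nu\ln R\le\langle c,u-z\rangle+\Big(\ln4-\frac34\Big)\nu+3\tau\nu+\tau\Big(\frac14+\frac\Lambda2\Big).$$

The last two terms total at most $\delta\nu$, and $\nu\ln R=\ln W(u)-\ln W(z)$. ∎

## 2.5 Main Sweep Lemma: Proof of Lemma 2.4

Before step $i$, coordinate $i$ of $u$ equals $z_i=q_i-r_i$. Thus $u=(1-q_i)u^0+q_iu^1$. The algorithm chooses $s_i\in\{0,1\}$ to maximize $e^{-(c_i+\lambda)s_i}W(u^{s_i})$. By (P3),

$$W(u)\le(1-q_i)W(u^0)+q_iW(u^1)\le\big(1+q_i(e^{c_i+\lambda}-1)\big)\,e^{-(c_i+\lambda)s_i}\,W(u^{s_i}).$$

Since $W(z)>0$, the potential stays positive throughout. Take logarithms, use $\ln(1+x)\le x$, and sum over $i$. The final value of $u$ is $s-r$, which gives the lemma. ∎

# 3 Constructing the Potentials

## 3.1 Self-Concordant Barriers

**Proposition 3.1.** *Let $B$ be a $\nu$-self-concordant barrier for $K$, and suppose $\sum_ia_i\in\operatorname{int}K$. Set $W(z)=e^{-B(A(z))}$ if $A(z)\in\operatorname{int}K$, and $W(z)=0$ otherwise. Then $W$ is a $\nu$-potential for the pool.*

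*Proof.* Fix $x\in\operatorname{int}K$ and $a\in K$. The function $\varphi(t)=B(x+ta)$ is finite for all $t\ge0$. We recall the proofs of two standard facts [14]:

$$\varphi'\le0,\qquad\varphi''\le(\varphi')^2.\tag{3.1}$$

Suppose $\varphi'$ were positive at some point. It would stay positive by convexity, and (1.3) would give $(1/\varphi')'\le-1/\nu$ from then on. This is impossible for a positive function on a half-line.

For the second fact, it suffices to consider $t=0$ with $\omega=\sqrt{\varphi''(0)}>0$. By (1.3), $(\varphi'')^{-1/2}$ is 1-Lipschitz, so $\varphi''(t)\ge(1/\omega+t)^{-2}$. Since $\varphi'\le0$ everywhere, $-\varphi'(0)\ge\int_0^\infty\varphi''\ge\omega$.

By (3.1), $e^{-\varphi}$ is nondecreasing, and $(e^{-\varphi})''=((\varphi')^2-\varphi'')e^{-\varphi}\ge0$. The function $W$ is continuous because $B$ diverges at the boundary. On a line in direction $a_i$, the points of $\operatorname{int}K$ form the empty set, a forward half-line, or the whole line. Extension by zero therefore preserves monotonicity and convexity, which proves (P3).

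If all $z_i>0$, then $A(z)\succeq(\min_iz_i)\sum_ia_i$, so $A(z)\in\operatorname{int}K$. This completes (P1). Finally, the second inequality in (1.3) says exactly that $e^{-B/\nu}$ is concave, which is (P2). ∎

## 3.2 Seminorms

Let $N_z=\sum_iz_iN_i$ for $z\in\mathbb R^n$. Passing to the quotient by the common kernel, we may assume that $\sum_iN_i$ is a norm; if all $N_i$ vanish, there is nothing to prove.

For a positive continuous function $h$ on the unit sphere, its *Wulff shape* is the convex body

$$[h]=\{v\in\mathbb R^p:\langle v,\theta\rangle\le h(\theta)\text{ for all unit }\theta\}.$$

We use the Brunn–Minkowski inequality and two other classical facts [18, Lemma 7.5.3 and Section 5.1].

- *Aleksandrov's lemma.* For continuous $g$, the derivative of $\operatorname{vol}[h+tg]$ at $t=0$ equals $\int g\,dS_{[h]}$, where $S_C$ is the surface area measure of $C$.
- *Monotonicity of mixed volumes.* If $g$ is the support function of a compact convex set $L$, then $\int g\,dS_C=p\,V(C,\dots,C,L)$. This quantity is nonnegative and does not decrease when the convex body $C$ is enlarged.

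**Proposition 3.2.** *Set $W(z)=\operatorname{vol}[N_z]$ if $N_z>0$ on the unit sphere, and $W(z)=0$ otherwise. Then $W$ is a $p$-potential, and $W(z)>0$ implies $N_z\ge0$ everywhere.*

*Proof.* The set $\{W>0\}$ is open and convex, and it contains $(0,\infty)^n$. Monotonicity is clear. Near a point $z$ of this set, $N_{z'}/N_z\to1$ uniformly on the sphere as $z'\to z$, so $W$ is continuous there.

At a boundary point, $N_z(\theta)=N_z(-\theta)=0$ for some unit $\theta$. Nearby Wulff shapes are uniformly bounded and lie in slabs whose width tends to zero. Their volumes tend to zero, which completes (P1).

For $z,z'\in\{W>0\}$ and $t\in[0,1]$, the definition gives

$$(1-t)[N_z]+t[N_{z'}]\subseteq[N_{(1-t)z+tz'}].$$

The Brunn–Minkowski inequality yields (P2).

The seminorm $N_i$ is the support function of a compact convex set $L_i$. Wherever $W>0$, the two facts above give

$$\partial_iW(z)=p\,V([N_z],\dots,[N_z],L_i)\ge0.$$

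The body $[N_z]$ grows with $z_i$, so this derivative is nondecreasing in $z_i$. Together with continuity at the boundary, this proves (P3). ∎

Theorem 2.1 now gives the pointwise inequality in Theorem 1.2. In this setting (A1) refers to the pointwise order; formally, one views the seminorms inside the cone of all nonnegative functions.

*Remark 3.3.* The product of a $\nu_1$-potential and a $\nu_2$-potential is a $(\nu_1+\nu_2)$-potential. Indeed, products of nonnegative nondecreasing convex functions are convex, and weighted geometric means preserve concavity. So for any pool $x_1,\dots,x_n\in\mathbb R^p$ and $k\ge10p/\varepsilon^2$, a single design retains a $1-\varepsilon$ fraction of both $\sum_i\pi_i\langle x_i,\theta\rangle^2$ and $\sum_i\pi_i|\langle x_i,\theta\rangle|$, for all $\theta$.

## 3.3 Fixed Effects

Let $\mathcal L$ be the space of symmetric matrices $M=\begin{pmatrix}S&U^\top\\U&tI_d\end{pmatrix}$ with $S$ of order $\ell$. Put $D(M)=t\det(S-U^\top U/t)$ when $M$ is positive definite, and $D(M)=0$ otherwise.

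**Proposition 3.4.** *If the matrices (1.2) have a positive definite sum, then $W(z)=D(A(z))$ is an $(\ell+1)$-potential for this pool.*

*Proof.* The Schur complement $S-U^\top U/t$ lies between $0$ and $S$. At a singular PSD limit, either $t\to0$ or this complement becomes singular. Hence $D$ is continuous.

The Schur complement is a matrix-concave function of $M$. The function $\det^{1/(\ell+1)}$ is concave and monotone on PSD matrices of order $\ell+1$. Applying it to $\operatorname{diag}(t,S-U^\top U/t)$ proves (P2).

It remains to check monotonicity and convexity along PSD directions in $\mathcal L$. Invertible changes of variables $(\theta,\mu)\mapsto(T\theta,\gamma\mu+V\theta)$ preserve $\mathcal L$ and multiply $D$ by a positive constant. By completing the square, we may therefore take the base point to be $I$.

Let the direction $P$ have blocks $(S,U,t)$. Since $P$ is PSD, so is $tS-U^\top U$. For $g(x)=\ln D(I+xP)$,

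$$g'(0)=t+\operatorname{tr}S\ge0,\qquad-g''(0)=t^2+\operatorname{tr}S^2+2\operatorname{tr}U^\top U\le(t+\operatorname{tr}S)^2.$$

These are the inequalities (3.1) for $\varphi=-g$. Properties (P1) and (P3) follow as in Proposition 3.1. ∎

Since $D$ is computable in polynomial time, this proves the last assertion of Remark 1.3.

# 4 A Matching Lower Bound

The constant $5$ in Theorem 2.1 cannot be replaced by any constant below $1/2$.

**Proposition 4.1.** *Let $\nu\ge2$ be even, $k\ge\nu/2$, $b\ge1$ and $0<\varepsilon<\sqrt{\nu/(2k)}$. There are a cone with a $\nu$-self-concordant barrier, a pool, a convex criterion satisfying (A1) and (A2), and $\pi\in\mathcal C_{k,b}$, such that $F(s)>F(\pi)/(1-\varepsilon)$ for every $s\in\mathcal S_{k,b}$.*

*Proof.* Let $h=\nu/2$, and let $K$ be a product of $h$ Lorentz cones in $\mathbb R\times\mathbb R^d$, where $d>k$. For each factor, include the $d$ pool elements that equal $(1,e_i)$ in that factor and zero elsewhere. Let

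$$f\big((t_j,u_j)_{j\le h}\big)=1/\min_j(t_j-\|u_j\|_2).$$

The denominator is concave, homogeneous and nonnegative on $K$. So $f$ is convex and satisfies (A1) and (A2).

The uniform fractional design $\pi$ has $1/F(\pi)=(k/h)(1-d^{-1/2})$. An integral design makes $t_j\le k/h$ runs in some factor. There $u_j$ has nonnegative integer entries summing to $t_j$, so $\|u_j\|_2\ge\sqrt{t_j}$. Since $k/h\ge1$,

$$1/F(s)\le t_j-\sqrt{t_j}\le(k/h)\big(1-\sqrt{h/k}\big).$$

For large $d$, this is less than $(1-\varepsilon)/F(\pi)$. ∎

# 5 Concluding Remarks and Open Questions

The budget $O(p/\varepsilon^2)$ of [1] follows from two convexity properties of the determinant. All self-concordant barriers share these properties, and so do volumes of convex bodies. Two questions remain.

**The best constant.** The optimal constant in Theorem 2.1 lies between $1/2$ and $5$. For rank-one matrices with repetitions, $4$ suffices [10]. We do not know whether $4$ suffices for every potential.

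**More general and more efficient potentials.** We do not know whether Theorem 1.2 has an algorithm polynomial in $p$. Nor do we know an $O(p)$-potential for $\sum_is_i|\langle x_i,\theta\rangle|^\alpha$ with $1<\alpha<2$. Such a potential would cover the non-regular models of [13] that lie between the two cases treated here.

# Appendix A Missing Proofs

## A.1 Proof of Claim 2.2

Substitute $z_i=(1-r_i)w_i$, and regard $H$, $\psi$ and $G=W^{1/\nu}$ as functions of $w\in[0,1]^n$. By (P1) and (P2), $G$ is concave, nonnegative and nondecreasing on this cube. The partial derivatives of $\psi$ lie in $[0,3]$.

Let $\zeta=\tau^2/(4\nu+6n)$, and let $w^*$ maximize $H$. The point $w'=(1-\zeta)w^*+\zeta\mathbf 1$ lies in $[\zeta,1]^n$ and satisfies $G(w')\ge(1-\zeta)G(w^*)$. Hence

$$H(w')\ge H(w^*)-2\nu\zeta-3n\zeta=H(w^*)-\tau^2/2.$$

It therefore suffices to maximize $H$ over $[\zeta,1]^n$ to within $\tau^2/2$.

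On that cube, concavity and nonnegativity give $G(w+xe_i)\le(1+x/w_i)G(w)$ for $x\ge0$. So $H$ is $(\nu/\zeta+3)$-Lipschitz in each coordinate. The ellipsoid method maximizes an $L$-Lipschitz concave function over such a cube to additive error $\xi$, deterministically and from function values, in $\operatorname{poly}(n,\log(L/\xi))$ steps [6, Section 4.3]. Since $1/\tau=O(n^2)$, the claim follows. ∎
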